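\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\title{A Short Derivation of the Rank-Greville\\ Recursive Least Squares Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a row is appended to a real matrix $A\in\mathbb{R}^{n\times m}$ of rank $r$, the rank-Greville algorithm of Staub and Steinmann updates the minimum-norm least-squares solution, together with three auxiliary matrices, in $O(mr)$ arithmetic operations. We give a short, self-contained proof of this result, in exact arithmetic and for an arbitrary full-rank factorization of $A$. The solution, the pseudoinverse and the auxiliary matrices are all expressed through one operator, the inverse of $A^\top A$ on the row space of $A$. A one-line identity updates this operator whether or not the rank grows, and the formulas of the algorithm follow by substitution. The proof does not invoke block inversion, the Sherman--Morrison formula or Greville's formula.
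\end{abstract}

\section{Introduction}

We consider a linear least-squares problem whose equations arrive one at a time and whose matrix may have any rank.

After $n$ steps, the observations are the rows of a matrix $A\in\mathbb{R}^{n\times m}$ of rank $r$, and the measurements form a vector $Y\in\mathbb{R}^n$. We seek the shortest vector $X$ among the minimizers of $\|Ax-Y\|$, all norms being Euclidean. Penrose \cite{penrose} showed that $X=A^+Y$ for every $Y$, where $A^+$ is the Moore--Penrose pseudoinverse. This property determines $A^+$, and we use no other.

A further observation $\Gamma\in\mathbb{R}^m$, with measurement $y$, changes the data into
\begin{equation}
A'=\begin{pmatrix}A\\ \Gamma^\top\end{pmatrix},\qquad Y'=\begin{pmatrix}Y\\ y\end{pmatrix}.
\end{equation}
A prime will always mark a quantity after this step. A recursive solver obtains the new solution from the old one as
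\begin{equation}\label{eq:rls}
X'=X+K\,(y-\Gamma^\top X),
\end{equation}
so its task is to find the gain vector $K$ cheaply.

For matrices of full column rank this is classical \cite{plackett} and costs $O(m^2)$ per step. Greville \cite{greville} gave a recursion for $A^+$ in any rank, and Udwadia and Kalaba \cite{udwadia} gave a short elementary proof of it. Albert and Sittler \cite{albert} obtained the gain from two $m\times m$ matrices, and Zhou et al.\ \cite{zhou} developed further variants. Greville's recursion is still in use for rank-deficient problems, for instance in \cite{abo}.

Staub and Steinmann \cite{staub} reached $O(mr)$ operations per step by maintaining a rank factorization of $A$. A closely related two-case scheme appears in the kernel recursive least squares algorithm of Engel, Mannor and Meir \cite{engel}. The proof in \cite{staub} starts from a factorized formula for $A^+$, justified by the four Penrose equations. It expands that formula by block inversion with a Schur complement when the rank grows, and by the Sherman--Morrison formula when it does not. Quoting Greville's recursion would shorten these computations, but that recursion needs its own proof, and the updates of the stored matrices must still be derived.

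Here we prove all the update formulas and complexity bounds of \cite{staub} from a single identity, equation \eqref{eq:key} below. The results belong to \cite{staub}, and our contribution is the proof. Inverting $A^\top A$ on the row space is a standard device \cite{benisrael}, and for full column rank our identity is the usual step in deriving recursive least squares. Two observations let it do all the work. First, it only requires the old row space to be contained in the new one, so it survives a change of rank. Second, the stored matrices can be read off the same inverse as the solution, so they need no inversion formulas of their own. We are not aware of an earlier derivation along these lines.

As in \cite{staub}, costs count arithmetic operations. We assume exact arithmetic, including exact tests for zero. Inside a bound $O(\cdot)$, a value $r=0$ or $n=0$ is to be read as $1$.

\section{Derivation}

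\subsection{Arbitrary rank factorization}

Let $A=BC$ be any factorization in which $B\in\mathbb{R}^{n\times r}$ and $C\in\mathbb{R}^{r\times m}$ have rank $r$. The rows of $C$ are then a basis of the row space $V=\operatorname{Im}A^\top=(\ker A)^\perp$. Besides $X$, the algorithm stores $C$, $\tilde C$ and $P^{-1}$, where
\begin{equation}
\tilde C=(CC^\top)^{-1}C,\qquad P=B^\top B .
\end{equation}
Note that $C\tilde C^\top=I$ and that $P$ is symmetric positive definite.

The proof uses one more object, which is never computed. The matrix $G=A^\top A$ maps $V$ into $V$, and it is injective there because $Gx=0$ implies $\|Ax\|^2=0$. Let
\begin{equation}
S:V\to V\quad\text{be the inverse of }G\text{ on }V .
\end{equation}
On a matrix whose columns lie in $V$, the operator $S$ acts column by column.

\begin{theorem}\label{th:static}
We have
\begin{equation}\label{eq:S}
A^+=SA^\top,\qquad SC^\top=\tilde C^\top P^{-1},
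\end{equation}
and consequently
\begin{equation}\label{eq:read}
A^+=\tilde C^\top P^{-1}B^\top,\qquad \tilde C^\top=A^+B,\qquad P^{-1}=CSC^\top .
\end{equation}
In particular, $A^+$ can be computed from $B$ and $C$ in $O(nmr)$ operations.
\end{theorem}

\begin{proof}
The vector $x=SA^\top Y$ satisfies $A^\top(Y-Ax)=0$, so the minimizers of the residual form the set $x+\ker A$. Since $x\perp\ker A$, it is the shortest of them. Hence $A^+=SA^\top$.

The columns of $\tilde C^\top P^{-1}$ lie in $V$, and $G=C^\top PC$ maps this matrix to $C^\top$. This is the second identity in \eqref{eq:S}. Multiplying it by $B^\top$ on the right, by $P$ on the right, or by $C$ on the left gives the three identities \eqref{eq:read}. The cost follows from the first of them and $r\le\min(n,m)$.
\end{proof}

Given the new observation $\Gamma$, put
\begin{equation}
\gamma=\tilde C\,\Gamma,\qquad \rho=\Gamma-C^\top\gamma,\qquad \zeta=P^{-1}\gamma,\qquad \beta=B\zeta .
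\end{equation}
Since $C\rho=0$, the vector $\rho$ is the component of $\Gamma$ orthogonal to $V$. Thus $\Gamma$ is a linear combination of the earlier observations exactly when $\rho=0$.

In either case, $V'$ contains $V$ and $\Gamma$, and $G'=G+\Gamma\Gamma^\top$. We define
\[
K=S'\Gamma .
\]
Expanding $x=S'G'x$ then gives the identity on which the proof rests:
\begin{equation}\label{eq:key}
\boxed{\;x=S'Gx+K\,\Gamma^\top x\qquad\text{for all }x\in V'.\;}
\end{equation}
For $x=Sb$ it reads
\begin{equation}\label{eq:step}
S'b=Sb-K\,\Gamma^\top Sb\qquad\text{for all }b\in V .
\end{equation}

\begin{theorem}\label{th:solution}
For any $\Gamma\in\mathbb{R}^m$ and $y\in\mathbb{R}$,
\begin{equation}\label{eq:update}
(A')^+=\begin{pmatrix}A^+&0\end{pmatrix}+K\begin{pmatrix}-\beta^\top&1\end{pmatrix},
\qquad X'=X+K\,(y-\Gamma^\top X),
\end{equation}
and the gain is
\begin{equation}\label{eq:gain}
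K=\frac{\rho}{\|\rho\|^2}\quad\text{if }\rho\neq0,
\qquad
K=\frac{\tilde C^\top\zeta}{1+\gamma^\top\zeta}\quad\text{if }\rho=0 .
\end{equation}
Given $C$, $\tilde C$ and (only when $\rho=0$) $P^{-1}$, one obtains $X'$ from $X$ in $O(mr)$ operations, and $(A')^+$ from $A^+$ in $O(mn)$ operations.
\end{theorem}

\begin{proof}
Apply \eqref{eq:step} to the columns of $A^\top$:
\begin{equation}\label{eq:pinv}
(A')^+=S'\begin{pmatrix}A^\top&\Gamma\end{pmatrix}=\begin{pmatrix}A^+-K\,\Gamma^\top A^+&\;K\end{pmatrix}.
\end{equation}
As $\Gamma^\top A^+=\gamma^\top P^{-1}B^\top=\beta^\top$, this is the first formula in \eqref{eq:update}. Multiplying \eqref{eq:pinv} by $Y'$ gives the second.

If $\rho\ne0$, take $x=\rho\in V'$ in \eqref{eq:key}. Since $G\rho=0$ and $\Gamma^\top\rho=\|\rho\|^2$, we get $\rho=K\|\rho\|^2$.

If $\rho=0$, take $b=\Gamma=C^\top\gamma$ in \eqref{eq:step}. Since $S\Gamma=\tilde C^\top\zeta$ by \eqref{eq:S}, we get $K=\tilde C^\top\zeta-K\,\gamma^\top\zeta$. Here $\gamma^\top\zeta=\zeta^\top P\zeta\ge0$, so we can solve for $K$.

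Computing $K$ and $X'$ takes a bounded number of vector operations and of matrix-vector products of size at most $r\times m$. Evaluating \eqref{eq:pinv} adds $O(mn)$ operations.
\end{proof}

The bound $O(mn)$ is optimal in the worst case when $A^+$ is stored entry by entry. Indeed, the $n\times m$ matrix of ones has pseudoinverse $A^\top/(nm)$, and all these entries change when another row of ones is appended.

\begin{theorem}\label{th:state}
For any $\Gamma\in\mathbb{R}^m$, there is a full-rank factorization $A'=B'C'$ whose stored matrices are obtained from $C$, $\tilde C$ and $P^{-1}$ in $O(mr)$ operations. If $\rho\neq0$, they are
\begin{equation}\label{eq:indep}
C'=\begin{pmatrix}C\\ \Gamma^\top\end{pmatrix},\qquad
\tilde C'=\begin{pmatrix}\tilde C-\gamma K^\top\\ K^\top\end{pmatrix},\qquad
(P')^{-1}=\begin{pmatrix}P^{-1}&0\\0&1\end{pmatrix}.
\end{equation}
If $\rho=0$, they are
\begin{equation}\label{eq:dep}
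C'=C,\qquad \tilde C'=\tilde C,\qquad
(P')^{-1}=P^{-1}-\frac{\zeta\zeta^\top}{1+\gamma^\top\zeta}.
\end{equation}
\end{theorem}

\begin{proof}
With $C'$ as stated, take $B'=\left(\begin{smallmatrix}B&0\\0&1\end{smallmatrix}\right)$ if $\rho\ne0$, and $B'=\left(\begin{smallmatrix}B\\ \gamma^\top\end{smallmatrix}\right)$ if $\rho=0$. In both cases $B'C'=A'$, the columns of $B'$ are independent, and so are the rows of $C'$. Only $\tilde C'$ in \eqref{eq:indep} and $(P')^{-1}$ in \eqref{eq:dep} are not immediate, and we read both off \eqref{eq:read}.

If $\rho\neq0$, then \eqref{eq:pinv} and $A^+B=\tilde C^\top$ give
\[
(\tilde C')^\top=(A')^+B'=\begin{pmatrix}\tilde C^\top-K\gamma^\top&\;K\end{pmatrix}.
\]
If $\rho=0$, then \eqref{eq:step} and $SC^\top=\tilde C^\top P^{-1}$ give
\[
(P')^{-1}=CS'C^\top=P^{-1}-CK\,\zeta^\top,
\]
and $CK=\zeta/(1+\gamma^\top\zeta)$ by \eqref{eq:gain}. Each update is a rank-one correction or a bordering of a matrix of size at most $r\times m$, and $B$ is never needed.
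\end{proof}

\begin{corollary}\label{cor:total}
For any $A\in\mathbb{R}^{n\times m}$ of rank $r$ and any $Y\in\mathbb{R}^n$, the solution $A^+Y$ is obtained in $O(nmr)$ operations, and so are the solutions for all initial segments of the data. For rational data, every computed number is rational.
\end{corollary}

\begin{proof}
Start with no rows, $X=0$ and empty matrices, and apply Theorems \ref{th:solution} and \ref{th:state} once per row. No intermediate rank exceeds $r$, and only field operations and tests for zero occur.
\end{proof}

Theorems \ref{th:static}, \ref{th:solution} and \ref{th:state} contain, respectively, Theorem 1, Theorems 2--5 and Theorem 6 of \cite{staub}. The remark after Theorem \ref{th:solution} gives their Corollary 3.1, and Corollary \ref{cor:total} above is their Corollary 6.1.

\subsection{Orthogonal rank factorization}

The orthogonal variants of \cite{staub} append a multiple $\alpha\rho^\top$ to $C$ when the rank grows, instead of $\Gamma^\top$. This is only a change of basis.

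\begin{corollary}
If $\rho\neq0$ and $\alpha\neq0$, Theorem \ref{th:state} also holds with \eqref{eq:indep} replaced by
\begin{equation}
C'=\begin{pmatrix}C\\ \alpha\rho^\top\end{pmatrix},\quad
\tilde C'=\begin{pmatrix}\tilde C\\ K^\top/\alpha\end{pmatrix},\quad
(P')^{-1}=\begin{pmatrix}P^{-1}&-\alpha\zeta\\ -\alpha\zeta^\top&\alpha^2(1+\gamma^\top\zeta)\end{pmatrix}.
\end{equation}
\end{corollary}

\begin{proof}
In the proof of Theorem \ref{th:state}, replace $(B',C')$ by $(B'T^{-1},TC')$, where
\[
T=\begin{pmatrix}I&0\\-\alpha\gamma^\top&\alpha\end{pmatrix},\qquad
T^{-1}=\begin{pmatrix}I&0\\ \gamma^\top&1/\alpha\end{pmatrix}.
\]
By their definitions, $\tilde C'$ and $(P')^{-1}$ become $(T^{-1})^\top\tilde C'$ and $T(P')^{-1}T^\top$. Substituting \eqref{eq:indep} gives the stated matrices.
\end{proof}

If this rule is used from the start, the rows of $C$ remain orthogonal, because $C\rho=0$. If moreover $\alpha=1/\|\rho\|$ each time, at the price of a square root, they are orthonormal and $\tilde C=C$.

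\section{Implementation}

Equations \eqref{eq:rls}, \eqref{eq:gain}, \eqref{eq:indep} and \eqref{eq:dep} are precisely the rank-Greville algorithm, whose correctness is now proved. The proof also suggests an equivalent arrangement, Algorithm \ref{alg}, which stores the $m\times r$ matrix $H=SC^\top$ in place of $P^{-1}=CH$.

\begin{algorithm}[ht]
\caption{One step of rank-Greville, storing $H=SC^\top$}\label{alg}
\begin{algorithmic}[1]
\State $\gamma\gets\tilde C\,\Gamma$, \quad $\rho\gets\Gamma-C^\top\gamma$
\State $K\gets\rho/\|\rho\|^2$ if $\rho\ne0$, and $K\gets H\gamma/(1+\Gamma^\top H\gamma)$ otherwise
\State $X\gets X+K(y-\Gamma^\top X)$, \quad $H\gets H-K(\Gamma^\top H)$
\If{$\rho\neq0$}
\State $C\gets\begin{pmatrix}C\\ \Gamma^\top\end{pmatrix}$, \quad
$\tilde C\gets\begin{pmatrix}\tilde C-\gamma K^\top\\ K^\top\end{pmatrix}$, \quad
$H\gets\begin{pmatrix}H&K\end{pmatrix}$
\EndIf
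\end{algorithmic}
\end{algorithm}

Line 2 is \eqref{eq:gain}, since $H\gamma=\tilde C^\top\zeta$. The update of $H$ in line 3 is \eqref{eq:step}, and its new column in line 5 is $S'\Gamma=K$. A step still costs $O(mr)$ operations.

When the algorithm starts from empty matrices, the rows of $C$ are the observations at which the rank grew. The columns of $H=SC^\top$ are then the corresponding columns of $A^+=SA^\top$. Thus Algorithm \ref{alg} runs Greville's recursion \eqref{eq:pinv} on only $r$ of the $n$ columns of the pseudoinverse.

\section{Numerical Example}

The following exact example uses both cases and can be checked by hand. Vectors are written as rows.
\[
\begin{array}{c|c|c|c|c|c}
\Gamma&y&\gamma&\rho&K&X'\\ \hline
(1,1,0)&2&\text{empty}&(1,1,0)&\tfrac12(1,1,0)&(1,1,0)\\[2pt]
(0,1,1)&4&\tfrac12&\tfrac12(-1,1,2)&\tfrac13(-1,1,2)&(0,2,2)\\[2pt]
(1,2,1)&15&(1,1)&0&\tfrac19(1,2,1)&(1,4,3)
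\end{array}
\]
The final matrix is $3\times3$ of rank $2$. The residual $Y-AX=(-3,-3,3)$ is orthogonal to its columns, and $X=(1,1,0)+3\,(0,1,1)$ lies in its row space. Hence $X$ is the minimum-norm least-squares solution.

Timings and floating-point tests of rank-Greville are reported in \cite{staub}. We ran no such experiments and make no claim about the numerical stability of Algorithm \ref{alg}.

\section{Conclusion}

We have derived the rank-Greville algorithm by expanding $x=S'(G+\Gamma\Gamma^\top)x$ on the new row space. Substituting the columns of $A^+$ for $x$ updates the pseudoinverse, and with it $X$ and $\tilde C$. Substituting $\rho$ or $S\Gamma$ gives the gain, and substituting the columns of $SC^\top$ updates $P^{-1}$. In exact arithmetic this yields the bounds of Staub and Steinmann: $O(mr)$ operations per update of the solution, $O(mn)$ per update of the pseudoinverse, and $O(nmr)$ for a solution from scratch.

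\begin{thebibliography}{10}

\bibitem{penrose}
R. Penrose, On best approximate solutions of linear matrix equations, Proc. Cambridge Philos. Soc. 52 (1956) 17--19.

\bibitem{plackett}
R. L. Plackett, Some theorems in least squares, Biometrika 37 (1950) 149--157.

\bibitem{greville}
T. N. E. Greville, Some applications of the pseudoinverse of a matrix, SIAM Rev. 2 (1960) 15--22.

\bibitem{udwadia}
F. E. Udwadia, R. E. Kalaba, An alternative proof of the Greville formula, J. Optim. Theory Appl. 94 (1997) 23--28.

\bibitem{albert}
A. Albert, R. W. Sittler, A method for computing least squares estimators that keep up with the data, J. Soc. Indust. Appl. Math. Ser. A Control 3 (1965) 384--417.

\bibitem{zhou}
J. Zhou, Y. Zhu, X. R. Li, Z. You, Variants of the Greville formula with applications to exact recursive least squares, SIAM J. Matrix Anal. Appl. 24 (2002) 150--164.

\bibitem{abo}
L. Ontaneda Mijares, N. Firoozye, Adaptive Benign Overfitting (ABO): overparameterized RLS for online learning in non-stationary time-series, arXiv:2601.22200 (2026).

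\bibitem{staub}
R. Staub, S. N. Steinmann, Efficient recursive least squares solver for rank-deficient matrices, arXiv:2106.11594 (2021).

\bibitem{engel}
Y. Engel, S. Mannor, R. Meir, The kernel recursive least-squares algorithm, IEEE Trans. Signal Process. 52 (2004) 2275--2285.

\bibitem{benisrael}
A. Ben-Israel, T. N. E. Greville, Generalized Inverses: Theory and Applications, 2nd ed., Springer, 2003.

\end{thebibliography}
\end{document}
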